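\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Modulo Sampling: An Elementary Proof of the Four-Bit Performance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Bernardo, Shah, and Eldar on modulo analog-to-digital converters (ADCs) with 1-bit folding information. That theorem gives an exact mean squared error (MSE) whenever the oversampling factor satisfies $\OF>3$ and the quantizer has $b>3$ bits. Its proof is known to omit a noise term, and the available repair asks for a signal-dependent number of extra bits. We prove the original formula for every $\OF>3$, every integer $b>3$, and the whole original range of modulo thresholds. The proof uses only Bernstein's inequality and differences of order at most three. It needs no count of the folds, no matrices, and no assumption on spectral leakage. One change is made: least-squares unfolding is replaced by the choice of any unfolding consistent with the data. We show that a change is unavoidable, since the exact formula is false for least-squares unfolding at every $\OF>3$ and $b>3$.
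\end{abstract}

\begin{IEEEkeywords}
Modulo ADC, dithered quantization, Bernstein's inequality, consistent reconstruction.
\end{IEEEkeywords}

\section{Introduction}

A modulo analog-to-digital converter (ADC) wraps its input into a short interval before quantizing it \cite{BKR}. This makes the quantization cells narrow, but the receiver must then find out how many times each sample was wrapped. Bernardo, Shah, and Eldar \cite{BSE} studied a converter that also reports where this number changes. Their main theorem states that an oversampling factor $\OF>3$ and a resolution $b>3$ permit exact unfolding, with a mean squared error (MSE) that can be made of order $\OF^{-3}$.

Their argument works in the frequency domain. It imports a bound on the number of folds from \cite{SME}, deduces that a partial Fourier matrix has full rank, and bounds the error of a least-squares fit. Bernardo \cite{Ber} pointed out that it neglects spectral leakage and the noise at samples without a fold. His corrected analysis of a sliding-window method requires $b>3+\log_2(1+3\mu/4)$, where $\mu$ is a matrix norm that depends on the fold positions.

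Time-domain methods have shorter proofs. Bhandari, Krahmer, and Raskar \cite{BKR} combined finite differences with Bernstein's inequality, Yan \emph{et al.} \cite{Yan} sharpened their bounds, and Romanov and Ordentlich \cite{RO} unfolded by prediction from the past. Nair, Lehtom\"aki, and Atzeni \cite{NLA} applied Bernstein's inequality to a converter with signed fold flags. Romero and Shafkulovska \cite{RS} related stability to the $\ell_2$ distance between integer sequences and bandlimited ones. None of these results covers the parameter range of \cite{BSE}.

We borrow the difference bounds of \cite{BKR,Yan}, an $\ell_\infty$ version of the viewpoint of \cite{RS}, and the principle of consistent reconstruction of Thao and Vetterli \cite{TV}. This leads to two contributions:
\begin{enumerate}
\item We prove by an elementary argument that the ADC output determines the fold counts throughout the range of \cite[Theorem 1]{BSE}. Consistent unfolding therefore attains the MSE stated there, with no extra bits and no approximation.
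\item We prove that the least-squares procedure of \cite{BSE} does not attain this MSE exactly, even as the truncation error tends to zero. Read as a statement about that particular procedure, \cite[Theorem 1]{BSE} is false. What we establish is its guarantee with the unfolding step replaced.
\end{enumerate}

Section II specifies the converter and the recovery rule. Section III states the guarantee, Section IV gives the counterexample, and Section V concludes. The complete proof of the guarantee is in Appendices A and B.

\emph{Notation:} We write $x[n]$ for the samples of $x(t)$ and $*$ for discrete convolution. For functions and sequences alike, $\Delta x(t)=x(t)-x(t-1)$. We put $\sinc t=\sin(\pi t)/(\pi t)$. The space $\mathcal{B}_\Omega$ consists of the bounded continuous real functions with spectrum in $[-\Omega,\Omega]$.

\section{Problem Setup and Recovery Method}

\subsection{Modulo ADC With 1-Bit Folding Information}

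The converter is that of \cite{BSE}. We choose units in which the sampling period and the modulo threshold $\lambda'$ both equal $1$, and set
\[
\rho=\frac1{\OF},\qquad \Omega=\rho\pi,\qquad \sigma=\frac1{2^b-2}.
\]
The input is $f\in\mathcal{B}_\Omega\cap L^1(\mathbb{R})$. Its \emph{fold count} $m[n]$ is the integer for which $f[n]-2m[n]\in[-1,1)$. Since $f$ vanishes at infinity, $m$ has finite support.

The quantizer divides $[-1-2\sigma,1+2\sigma]$ into $2^b$ cells of width $2\sigma$ and returns cell midpoints. An i.i.d.\ triangular dither on $(-2\sigma,2\sigma]$, unknown to the receiver, is added to the folded samples before quantization. We write the output as
\begin{equation}\label{eq:y}
y[n]=f[n]-2m[n]+\epsilon[n].
\end{equation}
As $b$ counts bits, $b>3$ means $b\ge4$. The folding bit gives the receiver the set\footnote{In \cite{BSE} this bit is introduced through level crossings and then identified with the support of the differenced residue; see Section II-C and Appendix C there. We use the latter definition. Up to an index shift, the two differ only if the input crosses a threshold and returns between two samples. We do not treat circuits that flag such returns.}
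\[
\cS=\{n:\Delta m[n]\ne0\}.
\]
It reveals neither the direction nor the number of the folds.

\subsection{Signal Recovery by Consistency}\label{sec:rec}

Call $(\tilde f,\tilde m)$ an \emph{admissible pair} if $\tilde f\in\mathcal{B}_\Omega$, the sequence $\tilde m$ is integer-valued, and
\[
\|\tilde f\|_\infty\le\OF-2,\qquad |\tilde f[n]-2\tilde m[n]|\le1\quad(n\in\Z).
\]
The receiver picks any admissible pair such that $\tilde m$ has finite support, $\Delta\tilde m$ has support $\cS$, and
\begin{equation}\label{eq:cons}
\big|\tilde f[n]-2\tilde m[n]-y[n]\big|\le\tfrac3{14}\quad(n\in\Z).
\end{equation}
As in \cite{BSE}, it then applies the ideal lowpass filter:
\begin{equation}\label{eq:out}
\hat f=h*(y+2\tilde m),\qquad h[n]=\rho\sinc(\rho n).
\end{equation}

\section{Recovery Guarantee and Computational Cost}

Following \cite{BSE}, we measure the reconstruction error on a window of $N=n_1-n_0$ samples by
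\[
\MSE_r=\frac1N\sum_{n=n_0}^{n_1-1}\E\big|\hat f[n]-f[n]\big|^2 .
\]

\subsection{MSE Guarantee}

The main step is to show that two admissible pairs cannot explain the same data with different fold counts.

\begin{lemma}\label{lem}
Suppose $\OF>3$. Let $(f,m)$ and $(\tilde f,\tilde m)$ be any admissible pairs such that $\Delta m$ and $\Delta\tilde m$ have the same support. Put
\[
g=(f-\tilde f)/2,\qquad k=m-\tilde m .
\]
If $|g[n]-k[n]|\le3/14$ for all $n$, and $k[n]=0$ for all sufficiently negative $n$, then $k=0$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The idea is that the slowly varying function $g$ cannot follow the jumps of the integer sequence $k$. At high and at low sampling rates, this is already visible at the first jump. At intermediate rates, the common support forces every jump of $k$ to be an isolated unit step. The slope of $g$ is then too small for $g$ to bend around such a step.

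\begin{theorem}\label{thm}
Suppose $b>3$, $\OF>3$, and $\lambda'=c\|f\|_\infty/(\OF-2)$ with $c\in[1,\OF-2]$. Then the procedure of Section \ref{sec:rec} recovers every fold count, and on every window
\begin{equation}\label{eq:mse}
\MSE_r=\frac{c^2}{\OF\,(2^b-2)^2}\left(\frac{\|f\|_\infty}{\OF-2}\right)^2 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The parameter range and the formula are those of \cite[Theorem 1]{BSE}, and no hypothesis on truncation is needed. If truncation is negligible in the concrete sense that $|f[n]|\le3\lambda'/14$ outside the window, then unfolding needs only the samples inside it. Indeed, the true pair still satisfies \eqref{eq:cons} when $y$ is replaced by zero outside the window, so Lemma \ref{lem} still applies.

The case $b=4$, $c=1$ shows why the usual difference argument is not enough. In our units, \cite[Theorem 1]{Yan} requires $\Omega^j\|f\|_\infty+2^j\|\epsilon\|_\infty<1$ for some order $j\ge1$. With the noise bound $3/14$, this forces $j=2$ and $\OF>67$. The condition $\Omega\|f\|_\infty<1$ of \cite{NLA} fails for every $\OF>3$. The proof of Lemma \ref{lem} uses the folding bit to cover the lower rates, including those at which two folds occur between consecutive samples.

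\subsection{Computational Cost}

Every admissible pair has $|\Delta\tilde m|\le2$ (Appendix A). There are thus at most $4^{|\cS|}$ candidates for $\tilde m$, and testing one is a convex feasibility problem in $\tilde f$. The least-squares candidate of \cite{BSE} may be tried first, since it passes the test exactly when it is correct. We claim no polynomial bound for this search. The simplification offered here is in the proof, and not in the running time.

\section{Case Study: Least-Squares Unfolding of One Pulse}

We now explain why the unfolding step has to change. Take the window $\{-M,\dots,M\}$, so that $N=2M+1$. Let $\V$ consist of the out-of-band rows of the unitary $N$-point DFT matrix, and let $\V_\cS$ consist of its columns indexed by $\cS$. With $z=-2m$, the procedure of \cite{BSE} estimates $\Delta z$ on $\cS$ by $\V_\cS^\dagger\V\Delta\mathbf{y}$, where $\dagger$ denotes the pseudo-inverse. It rounds to even integers, takes cumulative sums within the window to form $\hat z$, and outputs $h*(y-\hat z)$.

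The error before rounding is
\begin{equation}\label{eq:w}
\mathbf{w}_N=\V_\cS^\dagger\V(\Delta\mathbf{f}+\Delta\boldsymbol{\epsilon}).
\end{equation}
Its noise part is $\Delta\boldsymbol{\epsilon}_\cS+\V_\cS^\dagger\V_{\cS^c}\Delta\boldsymbol{\epsilon}_{\cS^c}$. As noted in \cite{Ber}, the second term is missing from the analysis in \cite{BSE}. The next result shows that no fixed number of bits makes up for it.

\begin{proposition}\label{prop}
Fix $\OF>3$ and $b>3$. Let $f(t)=a\sinc^2(\rho t/2)$, where $a\in(1,\OF-2]$ is so close to $1$ that $f(1)<1$. This input satisfies the hypotheses of Theorem \ref{thm} with $\lambda'=1$, and the right side of \eqref{eq:mse} equals $\rho\sigma^2$. As $M\to\infty$, the energy of the samples outside the window tends to zero, but least-squares unfolding gives
\[
\liminf_{M\to\infty}\MSE_r>\rho\sigma^2 .
\]
\end{proposition}
\begin{proof}
See Appendix C.
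\end{proof}

The reason is that the omitted term weights the noise by a sequence that is not absolutely summable in the limit. A rounding error therefore has positive probability, and it shifts all later samples. This probability may be extremely small, so the proposition does not conflict with the simulations in \cite{BSE}.

\section{Conclusion}

We showed that four amplitude bits and one folding bit determine the fold counts of a bandlimited input whenever $\OF>3$ and $\|f\|_\infty\le(\OF-2)\lambda'$. Bernstein's inequality is the only tool needed. The MSE formula of \cite{BSE} follows exactly for consistent unfolding, although it fails for least-squares unfolding. We leave open the design of a practical algorithm that always finds the consistent unfolding.

\appendices

\section{Proof of Lemma \ref{lem}}

Bernstein's inequality \cite[Ch.~11]{Boas} states that $\|x'\|_\infty\le\Omega\|x\|_\infty$ for $x\in\mathcal{B}_\Omega$. Hence $\|\Delta x\|_\infty\le\Omega\|x\|_\infty$, and both bounds can be iterated. Put
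\[
D=\Omega(\OF-2)=\pi-2\Omega .
\]
For $x\in\{f,\tilde f,g\}$ and $j\ge1$, we have
\begin{equation}\label{eq:diff}
\|\Delta^jx\|_\infty\le\Omega^{j-1}D,\qquad
|\Delta^j(g-k)[n]|\le2^j\cdot\tfrac3{14}.
\end{equation}
By admissibility, $|\Delta m|$ and $|\Delta\tilde m|$ are at most $1+D/2<3$. We also use $\pi<22/7$ and the fact that $\Omega D=D(\pi-D)/2$ decreases in $D$ for $D\ge2$.

The hypotheses are unchanged if we shift time, exchange the two pairs, or negate both. Suppose $k\ne0$. In Cases 1 and 2, we arrange that its first nonzero value is $k[0]>0$.

\smallskip
\noindent\textbf{Case 1: $D\ge3$.} Here $\Omega D<3/14$, and \eqref{eq:diff} gives the contradiction\footnote{The filter used here has taps $(2,-3,0,1)$, whose absolute values sum to $6$. Spacing out the taps to reduce this sum is a device from sigma-delta quantization \cite{Gun}.}
\begin{align*}
2&\le 2k[0]-3k[-1]+k[-3]\\
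&\le2\Delta^2g[0]+\Delta^2g[-1]+6\cdot\tfrac3{14}<\tfrac{27}{14}.
\end{align*}

\noindent\textbf{Case 2: $D<2$.} Now $\Delta m$ and $\Delta\tilde m$ equal $\pm1$ on their common support, so $k$ takes only even values. Also $\OF-2=D/\Omega<4/(\pi-2)<3.6$, so $|k|<4$. Thus $k[0]=2$, $k[1]\le2$, and $\Delta^3k[1]=k[1]-3k[0]\le-4$. But $\Omega<\pi/3$, so \eqref{eq:diff} gives
\[
|\Delta^3k[1]|<2(\pi/3)^2+\tfrac{12}7<4 .
\]

\noindent\textbf{Case 3: $2\le D<3$.} Here $\Omega<4/7$ and $\Omega D<8/7$. By \eqref{eq:diff}, $|\Delta^2k|<8/7+6/7$, so $|\Delta^2k|\le1$.

\emph{Every jump of $k$ is an isolated unit step.} Consider the start of any run of nonzero values of $\Delta k$, say $\Delta k[-1]=0\ne\Delta k[0]$. Then $\Delta m[0]$ and $\Delta\tilde m[0]$ differ by one, and both are nonzero because the supports agree. By symmetry, assume that
\[
\Delta m[0]=2,\qquad\Delta\tilde m[0]=1 .
\]
Then $\Delta k[1]\in\{0,1,2\}$, and we must exclude $1$ and $2$.

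If $\Delta k[1]=1$, the common support forces $\Delta m[1]\in\{2,-1\}$. The value $2$ gives $f[1]-f[-1]\ge6>2D$. The value $-1$ gives $\Delta f[1]\le0$ while $\Delta f[0]\ge2$, so $|\Delta^2f[1]|\ge2>\Omega D$. Both contradict \eqref{eq:diff}.

If $\Delta k[1]=2$, put $\kappa=k[-2]=k[-1]$, so that $k[1]=\kappa+3$. Since $\tilde m[0]=m[-1]-\kappa+1$, admissibility gives $\tilde f[0]-f[-1]\ge-2\kappa$. Now consider the identity
\begin{multline*}
2g[-2]+4g[1]+3\big(\tilde f[0]-f[-1]\big)\\
=3\Delta f[1]-\Delta^3f[1]-2\Delta^2\tilde f[1]-\Delta^2\tilde f[0].
\end{multline*}
Its left side is at least $12-6\cdot\frac3{14}=\frac{75}7$. By \eqref{eq:diff} and the bound $(1+\Omega)(\pi-2\Omega)\le(\pi+2)^2/8$, its right side is at most
\[
3(1+\Omega)D+\Omega^2D<\tfrac38\left(\tfrac{36}7\right)^2+\tfrac{32}{49}=\tfrac{74}7 .
\]
Hence $\Delta k[1]=0$, as claimed.

\emph{There are no such steps.} Let $u=\Delta g\in\mathcal{B}_\Omega$ and $U=\sup_{t\in\mathbb{R}}|u(t)|$. Since $\Omega^2<1/3$, both $|u''|$ and $|\Delta^2u|$ are at most $U/3$. The claim just proved gives $|k[n]-k[n-2]|\le1$, so $|u[n]+u[n-1]|\le10/7$ for all $n$. From
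\[
4u[n]=(u[n+1]+u[n])+(u[n]+u[n-1])-\Delta^2u[n+1]
\]
we obtain $|u[n]|\le5/7+U/12$. Linear interpolation between integers has error at most $\|u''\|_\infty/8$. Therefore
\[
U\le\tfrac57+\tfrac U{12}+\tfrac U{24},\qquad\text{that is,}\qquad U\le\tfrac{40}{49}.
\]
Since $\Delta^3g=\Delta^2u$, it follows that $|\Delta^3k|\le\frac{40}{147}+\frac{12}7<2$. But an isolated unit step at $n$ has $|\Delta^3k[n+1]|=2$. So $k$ has no jumps, which contradicts $k\ne0$. \hfill$\square$

\section{Proof of Theorem \ref{thm}}

The moments of the noise are classical \cite{GS} and can be computed directly. The quantizer never overloads. Write a folded sample as $v+2\sigma\theta$, where $v$ is a cell midpoint and $|\theta|\le\frac12$. The output is $v+2\sigma J$, where $J\in\{-1,0,1\}$ and the triangular density gives $\Pr(J=\pm1)=\frac12(\frac12\pm\theta)^2$. Thus $J$ has mean $\theta$ and variance $\frac14$. Since $\epsilon[n]=2\sigma(J-\theta)$, the errors are independent and satisfy
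\begin{equation}\label{eq:noise}
\E\,\epsilon[n]=0,\quad\E\,\epsilon[n]^2=\sigma^2,\quad|\epsilon[n]|\le3\sigma\le\tfrac3{14}.
\end{equation}

In our units, $\|f\|_\infty=(\OF-2)/c\le\OF-2$. The true pair $(f,m)$ is therefore admissible and satisfies \eqref{eq:cons}, so the receiver has a pair to pick. For any pair it picks, \eqref{eq:y}, \eqref{eq:cons}, and \eqref{eq:noise} give $|g[n]-k[n]|\le3/14$. Lemma \ref{lem} yields $\tilde m=m$.

The samples of $f$ are square-summable and lie in the passband of $h$, so \eqref{eq:out} becomes $\hat f=f+h*\epsilon$. By \eqref{eq:noise} and Parseval's identity,
\[
\E\big|\hat f[n]-f[n]\big|^2=\sigma^2\|h\|_2^2=\rho\sigma^2
\]
for every $n$. Restoring the amplitude unit multiplies this by $\lambda'^2$, which gives \eqref{eq:mse}. \hfill$\square$

\section{Proof of Proposition \ref{prop}}

The input lies in $\mathcal{B}_\Omega\cap L^1(\mathbb{R})$ and corresponds to $c=(\OF-2)/a$. We have $1<f(0)<3$, and $0\le f(t)\le f(1)<1$ for $|t|\ge1$. Thus $m$ is the unit impulse $\delta$, and $\cS=\{0,1\}$ under either definition of the folding bit.

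\emph{Limit of the error.} Let $q=\delta-h$. The matrix $\V^{\mathrm H}\V$ is an orthogonal projection, and its $(i,n)$ entry is a Riemann sum converging to $q[i-n]$. The squared norm of row $i$ equals its diagonal entry, which tends to $q[0]=\|q\|_2^2$. Hence rows $0$ and $1$, padded with zeros, converge in $\ell_2$. Since $q*\Delta f=0$ and $|q[1]|\le\rho<q[0]$, the error \eqref{eq:w} converges in mean square to
\[
\begin{bmatrix}w_0\\w_1\end{bmatrix}
=\begin{bmatrix}q[0]&q[1]\\q[1]&q[0]\end{bmatrix}^{-1}
\begin{bmatrix}(q*\Delta\epsilon)[0]\\(q*\Delta\epsilon)[1]\end{bmatrix}.
\]
Adding the two entries gives
\[
w_0+w_1=\sum_n\gamma[n]\epsilon[n],\qquad
\gamma[n]=\frac{q[n-1]-q[n+1]}{q[0]+q[1]}.
\]
The Fourier transform of $\gamma$ vanishes for $|\xi|<\Omega$ and is a nonzero multiple of $\sin\xi$ for $\Omega<|\xi|\le\pi$. It has a jump at $\Omega$, so $\sum_n|\gamma[n]|=\infty$.

\emph{Rounding fails with positive probability.} By \eqref{eq:noise}, $\E|\epsilon[n]|\ge\sigma/3$. As the mean is zero, each of the events $\pm\epsilon[n]\ge\sigma/6$ has positive probability. Choose a finite set $F$ with $\sum_{n\in F}|\gamma[n]|>12/\sigma$. Then $\sum_{n\in F}\gamma[n]\epsilon[n]>2$ with positive probability. The rest of the series is independent of this sum and has mean zero, so it is nonnegative with positive probability. Therefore
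\[
p=\Pr(w_0+w_1>2)>0 .
\]
Let $e_0,e_1\in2\Z$ be the errors after rounding, and put $T=e_0+e_1$. Each $e_i$ is within $1$ of the corresponding entry of $\mathbf{w}_N$. Hence $\E e_0^2$ and $\E T^2$ stay bounded, and $T\ge2$ whenever those entries sum to more than $2$. It follows that $\liminf\E T^2\ge4p$.

\emph{Effect on the MSE.} Let $\chi$ be the indicator of $\{1,\dots,M\}$. Then $\hat z-z=e_0\delta+T\chi$, so the output error is
\[
h*\epsilon-T\chi+r,\qquad r=T(q*\chi)-e_0h .
\]
Outside the band, the Fourier transform of $\chi$ is bounded by $1/\sin(\Omega/2)$. Thus $\E\|r\|_2^2=\mathcal{O}(1)$, and $r$ changes $\MSE_r$ by $o(1)$. The sum $\sum_{n=1}^M(h*\epsilon)[n]$ has mean zero and variance at most $\sigma^2M$. By the Cauchy--Schwarz inequality, the cross term between $h*\epsilon$ and $T\chi$ also contributes $o(1)$. Consequently,
\[
\MSE_r=\rho\sigma^2+\frac MN\,\E T^2+o(1),
\]
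and $\liminf\MSE_r\ge\rho\sigma^2+2p$. \hfill$\square$

\end{document}
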